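# Which extreme events can ReLU neural networks simulate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EV-GAN generator of Allouche, Girard and Gobet approximates each margin of a heavy-tailed vector uniformly over all probability levels. Joint convergence of the coordinates was left open. We characterize the distributions for which it can be achieved. A random vector is a joint limit of ReLU generators acting on the log-scale if and only if its logarithmic sample clouds have a limit set, which is the basic assumption of geometric extreme-value theory. No density, regular variation or second-order condition is needed, and both asymptotic dependence and asymptotic independence are covered. One hidden layer and two latent variables always suffice, whereas EV-GAN itself fails when extremes are positively associated. Moreover, every distribution that can be approximated can be learned. A penalized Wasserstein generator satisfies an oracle inequality at all probability levels, including those beyond the data, and its rate is minimax up to an iterated logarithm.

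**Keywords:** Extreme-value theory, generative models, limit sets, tail dependence, optimal transport

## 1. Introduction

**Context of risks.** A stress test needs scenarios in which several risk factors are extreme together, often at levels never observed. A generator fitted to historical data is useful for this purpose only if it extrapolates the dependence as well as the margins. Two questions arise. Which joint tails can a finite neural network reproduce? Which of them can it learn from a sample?

**Background results.** Allouche et al. (2022) give an approximation result for the margins. Under a second-order condition, their EV-GAN approximates a heavy-tailed quantile function $q$ by a function $\tilde q$ with $|\log\tilde q(u)-\log q(u)|\le\varepsilon\log(2/(1-u^2))$ on $(0,1)$. They leave open the joint convergence, its link with tail dependence, and convergence in the multivariate Wasserstein distance. The error bound of ExceedGAN (Allouche et al., 2026) is also marginal.

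ReLU networks fed with Pareto noise (Huster et al., 2021) have discrete angular measures (Lafon et al., 2023). They approximate a stable tail dependence function as the latent dimension grows (Girard et al., 2024). Other methods generate an angle and attach an explicit radius to it (Lhaut et al., 2026). For such a sampler, Gupta and Deo (2026) prove that the tail density is asymptotically exact, assuming a regularly varying density and a known angular law at the threshold. They obtain a logarithmic version for Weibull-type densities. See Engelke et al. (2026) for a survey. These results neither characterize the attainable distributions nor control a trained network at all probability levels.

A separate literature describes extremes through the limit shape of scaled sample clouds (Davis et al., 1988; Kinoshita and Resnick, 1991). This shape remains informative under asymptotic independence, and it links hidden regular variation with conditional extremes (Nolde and Wadsworth, 2022). De Valk (2016) uses the corresponding large deviation principle to estimate very small probabilities consistently on the log-scale. Piecewise linear and neural models of the shape have been proposed by Campbell and Wadsworth (2024) and Murphy-Barltrop et al. (2024).

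**Our contributions.** Let $X$ take its values in $(0,\infty)^d$. We say that a sequence of simulated vectors $\tilde X$ *converges jointly* to $X$ if each can be coupled with $X$ and a uniform variable $U$ so that, almost surely,

$$\max_{m\le d}\big|\log\tilde X^{(m)}-\log X^{(m)}\big|\le\varepsilon\log\frac{2}{1-U},\tag{1}$$

where $\varepsilon\to0$ along the sequence. This is the EV-GAN error scale, imposed on all coordinates at once. Since there is no canonical quantile level when $d>1$, any uniform $U$ is allowed. We shall see that (1) means that all ratios $\tilde X^{(m)}/X^{(m)}$ and their inverses tend to one in every $L^s$, $s<\infty$.

Let $Z$ be uniform on $[0,1]^k$ and put $\xi^{(i)}=-\log(1-Z^{(i)})$. We consider the generators $\tilde X=\exp(G(\xi))$, where $G$ is a ReLU network and the exponential acts componentwise. The simplest ones have one hidden layer and $k=2$:

$$G(u)=\sum_{j=1}^Ja_j\,\sigma(\langle w_j,u\rangle+b_j),\qquad a_j\in\mathbb R^d,\ w_j\in\mathbb R^2,\ b_j\in\mathbb R,\tag{2}$$

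with $\sigma(x)=\max(x,0)$. Our main result (Theorem 2 and Corollary 7) is that four properties are equivalent:

- $X$ is a joint limit of such generators, with arbitrary depths and latent dimensions.
- $X$ is a joint limit of generators of the form (2).
- One fixed training rule, applied to samples of $X$, converges jointly to $X$ almost surely.
- The sample clouds of $\log X$ have a limit set.

The training rule estimates no tail-index and does not need to know the dependence regime. We also give nearly optimal rates in the number of neurons and in the sample size, and show that the open question has a negative answer for EV-GAN itself.

The necessity of a limit set is akin to the stability of large deviation principles under exponentially good approximations (Dembo and Zeitouni, 1998, Section 4.2.2). The converse and the learning result rest on a coupling lemma, which turns information on the shape of two distributions into a single coupling valid at all levels.

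Section 2 contains the results, Section 3 applies them to classical copulas, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Main results

Let $P$ be the law of $Y=\log X$ and $Q_G$ the law of $G(\xi)$. We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. Throughout, we assume:

$(\mathbf H_0)$: $K:=\sup_{q\ge1}\|Y\|_q/q<\infty$.

This says that each $X^{(m)}$ and its inverse have a finite moment of some positive order. It holds for heavy-tailed margins on $[1,\infty)$, which is the setting of Allouche et al. (2022).

### 2.1 Joint convergence

Let $W_q$ be the Wasserstein distance of order $q$ for the norm $|\cdot|$. Define the distances

$$D_p(P,Q)=\sup_{1\le q\le p}\frac{W_q(P,Q)}{q},\qquad D(P,Q)=\sup_{q\ge1}\frac{W_q(P,Q)}{q}.\tag{3}$$

**Proposition 1** *Let $Q_J$ be the law of $\log\tilde X_J$. The following are equivalent.*

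*(i) $\tilde X_J$ converges jointly to $X$.*

*(ii) There are couplings under which $\tilde X_J^{(m)}/X^{(m)}$ and $X^{(m)}/\tilde X_J^{(m)}$ tend to $1$ in $L^s$, for all $m$ and all $s\in[1,\infty)$.*

*(iii) $D(P,Q_J)\to0$.*

By (ii) and Hölder's inequality, joint convergence implies convergence of $\tilde X_J$ to $X$ in the $d$-dimensional Wasserstein-1 distance whenever $X$ has a moment of order larger than one.

The distance $D=D(P,Q)$ controls every rare event. Indeed, Markov's inequality under an optimal coupling for $W_t$ gives

$$P(A)\le Q(B)+\mathrm e^{-t},\qquad t\ge1,\tag{4}$$

for all Borel sets such that $B$ contains every point within distance $\mathrm eDt$ of a point of $A$.

For example, let $\Psi$ be a positive, nondecreasing and 1-homogeneous loss, such as a weighted sum or a minimum. Then $y\mapsto\log\Psi(\mathrm e^y)$ is 1-Lipschitz. By (4), the quantile functions of $\Psi(X)$ and $\Psi(\tilde X)$ satisfy

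$$\alpha^{2\mathrm eD}\,q_\Psi(1-\alpha-\alpha^2)\le\tilde q_\Psi(1-\alpha)\le\alpha^{-2\mathrm eD}\,q_\Psi(1-\alpha+\alpha^2)$$

for all $\Psi$ and all $\alpha\in(0,1/2]$.

Tail-indices are controlled too. For a real variable $V$, let $\gamma(V)=\inf\{c>0:\mathbb E\,\mathrm e^{V/c}<\infty\}$. This is the tail-index of $\mathrm e^V$ when the latter is heavy-tailed. The root test and Stirling's formula give $\gamma(V)=\mathrm e\limsup_{q\to\infty}\|\sigma(V)\|_q/q$. Hence, for $\tilde Y\sim Q$ and every 1-Lipschitz function $\varphi$,

$$|\gamma(\varphi(Y))-\gamma(\varphi(\tilde Y))|\le\mathrm eD(P,Q).\tag{5}$$

### 2.2 Attainable distributions

Let $Y_1,Y_2,\dots$ be independent copies of $Y$.

$(\mathbf H_1)$: The cloud $\{Y_1,\dots,Y_n\}/\log n$ converges in probability, for the Hausdorff distance, to a deterministic compact set $S$, called the limit set.

**Theorem 2** *The following are equivalent.*

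*(i) $X$ is a joint limit of generators $\exp(G(\xi))$, where the ReLU networks $G$ have arbitrary depths, widths and latent dimensions.*

*(ii) $X$ is a joint limit of such generators with $G$ of the form (2).*

*(iii) $(\mathbf H_1)$ holds.*

To interpret this result, let $G_0$ be the network $G$ with all biases set to zero. Lemma 11 shows that $Q_G$ has the limit set

$$S_G=\{G_0(u):u\in[0,\infty)^k,\ |u|_1\le1\},$$

and the proof of Theorem 2 shows that $S_G\to S$ under joint convergence. When $k=1$, the set $S_G$ is a segment, so two latent variables are needed in general.

The scale in (1) cannot be refined either. Suppose a network has error at most $w(\log(2/(1-U)))$, with $w$ nondecreasing and $w(t)=o(t)$. Then the two clouds have the same limit, so $S=S_G$ is a finite union of polytopes. This already excludes the Gaussian copula of Section 3.

The limit set determines the coefficient $\bar\chi$ of Coles et al. (1999), but not their coefficient $\chi$. The latter is determined by the stable tail dependence function

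$$\ell(a)=\lim_{\alpha\to0}\alpha^{-1}\,\mathbb P\big(X^{(m)}>q_m(1-\alpha a_m)\text{ for some }m\big),\qquad a\in[0,\infty)^d,$$

where the $q_m$ are the marginal quantile functions. The same networks can match it as well.

**Proposition 3** *Assume that $(\mathbf H_1)$ holds, that the margins have regularly varying tails with tail-indices $\gamma_m>0$, and that $\ell$ exists. Then the generators in Theorem 2(ii) can be chosen with regularly varying margins and with stable tail dependence functions converging to $\ell$ locally uniformly.*

### 2.3 Approximation error

Let $S$ be compact and star-shaped about the origin, let $r\ge\max_{x\in S}|x|$, and let $\varepsilon\ge0$. We write $P\in\mathcal R(S,r,\varepsilon)$ if, for all $t\ge1$,

$$\mathbb P\big(\operatorname{dist}(Y,tS)>r+\varepsilon t\big)\le\mathrm e^{-t},\tag{6}$$

$$\mathbb P\big(|Y-tx|\le r+\varepsilon t\big)\ge\mathrm e^{-t}\quad\text{for all }x\in S.\tag{7}$$

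By Lemma 8, $(\mathbf H_1)$ holds if and only if, for every $\varepsilon>0$, this is true for some $r$. To obtain rates, we quantify the condition, with $M\ge2$ and $\lambda\in(0,1)$:

$(\mathbf H_2)$: For some compact star-shaped $S\subset[-M,M]^d$, (6) and (7) hold with $r+\varepsilon t$ replaced by $Mt^\lambda$.

**Theorem 4** *Under $(\mathbf H_2)$, for every $J\ge2$, there is a network (2) with $J$ neurons such that*

$$D(P,Q_G)\le C(d,M,\lambda)\left(\frac{\log J}{J}\right)^{1/d}.$$

*Conversely, for every $k$ and $J\ge2$, some law satisfying $(\mathbf H_2)$ is at distance at least $c(d,k)(J\log J)^{-1/d}$ from all one hidden layer generators with $J$ neurons and latent dimension $k$.*

The lower bound uses only bounded data. Thus, in the worst case, controlling all extreme levels costs no more than logarithmic factors. The exponent does not depend on $\lambda$.

We now turn to EV-GAN. Whatever its depth and its correction terms, it has the form

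$$\log\tilde X^{(m)}=F_m(Z)\,\log\frac{2}{1-(Z^{(m)})^2},\qquad F_m\text{ continuous on }[0,1]^k,\quad k\ge d.\tag{8}$$

**Proposition 5** *Suppose that $\gamma_m:=\gamma(Y^{(m)})>0$ for $m=1,2$, and let $\eta=\gamma\big(\min(Y^{(1)}/\gamma_1,Y^{(2)}/\gamma_2)\big)$. The law $Q$ of any vector (8) satisfies*

$$D(P,Q)\ge\frac{(2\eta-1)\min(\gamma_1,\gamma_2)}{3\mathrm e}.$$

For heavy-tailed margins, $\eta$ is the coefficient of Ledford and Tawn (1996) when the latter exists, and $2\eta-1=\bar\chi$. Hence EV-GAN cannot converge jointly when $\bar\chi>0$, and in particular under asymptotic dependence.

### 2.4 Estimation error

For a ReLU network $G$ with latent dimension $k$, define

$$b(G)=\sup_{u\in[0,\infty)^k}|G(u)-G_0(u)|,\qquad\Gamma(G)=\max_{x\in S_G}|x|.$$

Let $\Lambda(G)\ge\Gamma(G)$ be the Lipschitz constant of $G_0$ on $[0,\infty)^k$, from $|\cdot|_1$ to $|\cdot|$. These quantities are finite because $\sigma$ is Lipschitz. For instance, $b(G)\le\sum_j|a_j||b_j|$ in (2). For $p\ge3$, put

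$$\operatorname{pen}_p(G)=\frac1p\left(b(G)+k\,\Gamma(G)\log\frac{p\Lambda(G)}{\Gamma(G)}\right),\tag{9}$$

where the second term is zero if $\Gamma(G)=0$.

Let $P_n$ be the empirical law of $Y_1,\dots,Y_n$, and set $p_n=\max\{3,\log n/(16\log\log n)\}$. Given any family $\mathcal G$ of ReLU networks, let $\hat G_n$ minimize over $\mathcal G$, up to $1/\log n$, the criterion

$$\mathcal L_n(G)=D_{p_n}(P_n,Q_G)+\operatorname{pen}_{p_n}(G).\tag{10}$$

By Kantorovich duality, this is an adversarial criterion of the type introduced by Arjovsky et al. (2017), with a slowly growing Wasserstein order.

**Theorem 6** *There is a universal constant $C$ such that, under $(\mathbf H_0)$ alone and for $n\ge n_0(d)$, with probability at least $1-2n^{-2}$,*

$$D(P,Q_{\hat G_n})\le C\inf_{G\in\mathcal G}\big\{D(P,Q_G)+\operatorname{pen}_{p_n}(G)\big\}+C\,\frac{K+1}{\log n}.$$

The criterion involves only orders up to $p_n$, while the conclusion covers all orders, and hence all probability levels. No bound on depth or width is imposed.

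**Corollary 7** *Suppose that $\mathcal G$ contains all networks (2).*

*(i) $D(P,Q_{\hat G_n})\to0$ almost surely if and only if $(\mathbf H_1)$ holds.*

*(ii) Under $(\mathbf H_2)$ and for $n\ge n_0(d)$, with probability at least $1-2n^{-2}$,*

$$D(P,Q_{\hat G_n})\le C(d,M,\lambda)\left(\frac{\log\log n}{\log n}\right)^{1-\lambda}.$$

*(iii) For $n\ge2$ and any estimator $\hat Q_n$, neural or not, some $P$ satisfying $(\mathbf H_2)$ gives $D(P,\hat Q_n)\ge(\log 2n)^{\lambda-1}/15$ with probability at least $1/4$.*

The rule (10) depends on neither $M$ nor $\lambda$, so the rate in (ii) is adaptive.

## 3. Illustration on classical models

Suppose that $Y$ has a density $f$ on $[0,\infty)^d$ with $|\log f(y)+g(y)|\le C(1+|y|)^\lambda$. Here $g$ is 1-homogeneous, positive away from zero, and Hölder continuous of order $1-\lambda$ on bounded sets. Then $(\mathbf H_2)$ holds with $S=\{g\le1\}$ and some $M$.

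Indeed, for $s\ge1$, integration gives $\mathbb P(g(Y)>s)\le\exp(-s+C's^\lambda)$. For $x\in S$, the cube $sx+[0,1]^d$ has mass at least $\exp(-s-C's^\lambda)$. Take $s=t\pm C''t^\lambda$, and enlarge $M$ to cover bounded $t$.

**Gumbel copula.** Allouche et al. (2022) experiment with Burr margins and a Gumbel copula of parameter $\mu>1$. Condition this model on $X\in[1,\infty)^d$, and put $v_m=\mathrm e^{-y_m/\gamma_m}$. The density of $Y$ is within constant factors of $(\sum_mv_m^\mu)^{1/\mu-d}\prod_mv_m^\mu$. Hence $(\mathbf H_2)$ holds for every $\lambda\in(0,1)$, with

$$g(y)=\mu\sum_m\frac{y_m}{\gamma_m}-(d\mu-1)\min_m\frac{y_m}{\gamma_m}.$$

Here $\eta=1$, so every EV-GAN stays at distance at least $\min(\gamma_1,\gamma_2)/(3\mathrm e)$. In contrast, for $d=2$, three neurons give the limit set exactly:

$$G^{(m)}(u)=\gamma_m\big(u_m/\mu+(2-1/\mu)\min(u_1,u_2)\big).$$

**Gaussian copula.** With standard Pareto margins and correlation $\varrho\in(0,1)$, the bivariate limit set is $\{x\ge0:x_1+x_2-2\varrho\sqrt{x_1x_2}\le1-\varrho^2\}$, and $\eta=(1+\varrho)/2$ (Nolde and Wadsworth, 2022). The function $\ell$ is that of independence for every $\varrho$, so matching it says nothing about $\varrho$. By (5) and Corollary 7, the trained generator recovers $\eta$.

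**A distribution out of reach.** Let $V$ be standard exponential and $\phi(t)=t(2+\sin\log(1+t))/4$. Let $Y$ be $(V,\phi(V))$ or $(\phi(V),V)$, each with probability $1/2$. Then $X$ is multivariate regularly varying, with angular measure on the axes. Points of the scaled cloud whose first coordinate is near $1$ have a second coordinate near $\phi(\log n)/\log n$, which oscillates. Thus $(\mathbf H_1)$ fails, and regular variation does not suffice for joint convergence.

## 4. Conclusion

The existence of a limit set is exactly the condition under which ReLU generators on the log-scale can approximate, and learn, a distribution jointly at all levels. Depth and additional latent variables do not enlarge this class.

Three points remain open. Theorem 6 concerns near-minimizers of (10), with unoptimized constants, and does not analyze gradient training. Proposition 3 is an approximation result, and we do not claim that (10) learns $\chi$. Finally, the upper and lower statistical rates differ by a power of $\log\log n$.

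## Appendix A. Couplings

We use two classical results for laws $P,Q$ on $\mathbb R^d$.

**Strassen's theorem** (Strassen, 1965, Theorem 11). Let $\mathcal F\subset\mathbb R^d\times\mathbb R^d$ be closed, and let $\mathcal F(A)=\{y':(y,y')\in\mathcal F\text{ for some }y\in A\}$. If $P(A)\le Q(\mathcal F(A))$ for all compact $A$, then some coupling of $P$ and $Q$ is concentrated on $\mathcal F$.

**Kantorovich duality** (Villani, 2009, Theorem 5.10). Let $c\ge0$ be lower semicontinuous. The minimum of $\mathbb E\,c(Y,Y')$ over couplings equals the supremum of $\int\varphi\,\mathrm dP-\int\psi\,\mathrm dQ$ over bounded continuous functions with $\varphi(y)-\psi(y')\le c(y,y')$.

We also use two elementary bounds, for $q\ge1$:

$$\tau\ge0,\quad\mathbb P(\tau>t)\le\mathrm e^{-t}\text{ for all }t\ge1\quad\Longrightarrow\quad\|\tau\|_q\le2q,\tag{11}$$

$$|V|\le R,\quad\mathbb P(V\ne0)\le\mathrm e^{-R/\delta}\quad\Longrightarrow\quad\|V\|_q\le R\,\mathrm e^{-R/(\delta q)}\le\delta q.\tag{12}$$

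Finally, if $S,S'\subset[-r,r]^d$ are within Hausdorff distance $\delta$, the definition gives

$$\mathcal R(S',r,\varepsilon)\subset\mathcal R(S,r,\varepsilon+\delta).\tag{13}$$

## Appendix B. Auxiliary results

The first lemma is a version of the classical criterion for convergence of sample clouds (Davis et al., 1988; Kinoshita and Resnick, 1991).

**Lemma 8** *$(\mathbf H_1)$ holds with limit set $S$ if and only if $S$ is star-shaped and, for every $\varepsilon>0$, $P\in\mathcal R(S,r,\varepsilon)$ for some $r$.*

**Proof** Assume $(\mathbf H_1)$ and put $L=\log n$. By independence,

$$n\,\mathbb P\big(\operatorname{dist}(Y,LS)>\varepsilon L/2\big)\to0,\qquad\inf_{x\in S}n\,\mathbb P\big(|Y-Lx|\le\varepsilon L/2\big)\to\infty.$$

Taking $n=\lceil\mathrm e^t\rceil$ gives (6) and (7) for large $t$. Enlarging $r$ covers the remaining values of $t$.

Let $x\in S$ and $a\in(0,1)$. Since $\mathrm e^{-at}>\mathrm e^{-t}$, (7) at level $at$ and (6) at level $t$ give $\operatorname{dist}(atx,tS)\le2r+2\varepsilon t$ for large $t$. Divide by $t$, let $t\to\infty$, and then let $\varepsilon\to0$. This shows that $ax\in S$.

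For the converse, apply (6) at $t=L+\sqrt L$, and apply (7) at $t=L-\sqrt L$ to the points of a finite $\varepsilon$-net of $S$. ■

The next lemma is the main tool.

**Lemma 9** *If $P,Q\in\mathcal R(S,r,\varepsilon)$ with $\varepsilon>0$, there is a coupling $(Y,Y')$ such that*

$$|Y-Y'|\le4r+V,\qquad V\ge0,\qquad\|V\|_q\le8\varepsilon q\ \text{ for all }q\ge1.$$

*In particular $W_q(P,Q)\le4r+8\varepsilon q$, and this bound extends to $\varepsilon=0$.*

**Proof** Define the level of a point by

$$\tau(y)=\min\{t\ge1:\operatorname{dist}(y,tS)\le r+\varepsilon t\}.$$

The sets $tS$ increase with $t$, so $\tau$ is finite and $(1/\varepsilon)$-Lipschitz. By (6), both laws give mass at most $\mathrm e^{-t}$ to $\{\tau>t\}$ for $t\ge1$, and hence to $\{\tau\ge t\}$ for $t>1$. Consider the closed symmetric relation

$$\mathcal F=\big\{(y,y'):|y-y'|\le4r+2\varepsilon\max(\tau(y),\tau(y'))\big\}.$$

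Let $A$ be compact and nonempty, and let $t=\tau(y)$ be the minimum of $\tau$ on $A$, attained at $y\in A$.

Suppose that $t>1$. Choose $x\in S$ with $|y-tx|\le r+\varepsilon t$. The ball of center $tx$ and radius $r+\varepsilon t$ lies in $\mathcal F(A)$. Hence, by (7),

$$P(A)\le\mathrm e^{-t}\le Q(\mathcal F(A)).$$

The same holds with $P$ and $Q$ exchanged.

Suppose that $t=1$. The set $\{\tau=1\}$ has diameter at most $4r+2\varepsilon$, so it lies in $\mathcal F(A)$. The first case therefore applies to every compact $B$ disjoint from $\mathcal F(A)$. By symmetry, $\mathcal F(B)$ is disjoint from $A$, and so

$$Q(B)\le P(\mathcal F(B))\le1-P(A).$$

The supremum over $B$ gives $P(A)\le Q(\mathcal F(A))$ again.

Strassen's theorem provides a coupling concentrated on $\mathcal F$. Take $V=2\varepsilon(\tau(Y)+\tau(Y'))$ and use (11). ■

**Lemma 10** *If $P\in\mathcal R(S,r,\varepsilon)$ and $Q\in\mathcal R(S',r,\varepsilon)$, then, for all $p\ge1$,*

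$$D(P,Q)\le64\big(D_p(P,Q)+r/p+\varepsilon\big).$$

**Proof** Take an optimal coupling for $W_p=W_p(P,Q)$, and let $x\in S$. The event $\{|Y-px|\le r+\varepsilon p\}$ has probability at least $\mathrm e^{-p}$. Each of the events

$$\{|Y-Y'|>\mathrm e^2W_p\},\qquad\{\operatorname{dist}(Y',(p+1)S')>r+\varepsilon(p+1)\}$$

has probability at most $\mathrm e^{-p-1}$. Since $2<\mathrm e$, some outcome belongs to the first event and to neither of these two. Thus

$$\operatorname{dist}(x,S')\le\delta:=3r/p+3\varepsilon+8D_p(P,Q).$$

By symmetry, $S$ and $S'$ are within Hausdorff distance $\delta$. By (13) and Lemma 9, $W_q/q\le4r/p+8(\varepsilon+\delta)$ for $q\ge p$. For $q\le p$, we have $W_q/q\le D_p(P,Q)$. ■

**Lemma 11** *For every ReLU network $G$ and every $p\ge3$,*

$$Q_G\in\mathcal R\big(S_G,\,3p\operatorname{pen}_p(G),\,2\operatorname{pen}_p(G)\big).$$

*In particular, $Q_G$ has the limit set $S_G$.*

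**Proof** The map $G_0$ is positively homogeneous, so $S_G$ is star-shaped. The case $\Gamma=0$ is immediate, so assume $\Gamma>0$.

Chernoff's bound gives $\mathbb P(|\xi|_1>s)\le p^k\mathrm e^{-(1-1/p)s}$. This is at most $\mathrm e^{-t}$ for $s=t+2t/p+2k\log p$. On $\{|\xi|_1\le s\}$, we have $\operatorname{dist}(G(\xi),tS_G)\le b+\Gamma(s-t)$. This proves (6).

For (7), let $x=G_0(u)$ with $u\ge0$ and $|u|_1\le1$. Put $h=\Gamma/\Lambda\le1$ and $s_0=k\log(2/h)$. If $t\ge s_0$, then

$$\mathbb P\big(\xi\in(t-s_0)u+[0,h]^k\big)\ge\mathrm e^{-(t-s_0)}(h/2)^k=\mathrm e^{-t},$$

and $|G(\xi)-tx|\le b+k\Gamma+\Gamma s_0$ on this event. If $1\le t<s_0$, use the event $\{|\xi|_1\le2k\}$. It has probability at least $1/2\ge\mathrm e^{-t}$, and on it $|G(\xi)-tx|\le b+2k\Gamma+\Gamma s_0$. Both bounds are at most $3p\operatorname{pen}_p(G)$.

Finally, $\operatorname{pen}_p(G)\to0$ as $p\to\infty$, so Lemma 8 applies. ■

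**Lemma 12** *Let $S\subset[-M,M]^d$ be compact and star-shaped, and let $0<\delta\le M$. There is a network $H$ of the form (2), without biases and with $2N\le2(3M/\delta)^d$ neurons, such that $S_H$ is within Hausdorff distance $\delta$ of $S$ and*

$$\operatorname{pen}_p(H)\le2M\log(3Np)/p.$$

*Moreover, $H(u)=0$ when $u_1\le0\le u_2$.*

**Proof** Take a $\delta$-net $x_1,\dots,x_N$ of $S$. Let $h:[0,1]\to S$ be piecewise linear, with the successive values $0,x_1,0,x_2,\dots,x_N,0$ at the knots $\theta_i=i/(2N)$. Write $h(\theta)=\sum_{i=0}^{2N-1}a_i\sigma(\theta-\theta_i)$ and set

$$H(u)=\sum_{i=0}^{2N-1}a_i\,\sigma\big(u_1-\theta_i(u_1+u_2)\big).$$

This vanishes when $u_1\le0\le u_2$. On the quadrant, $H(u)=|u|_1h(u_1/|u|_1)$. Hence $S_H$ is the union of the segments $[0,x_j]$. Differentiation gives $\Lambda(H)\le(2N+1)\Gamma(H)$, which yields the bound on the penalty. ■

The next lemma corrects a network on a compact set. Its last step is an elementary case of uniform approximation on unbounded domains, see van Nuland (2024).

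**Lemma 13** *Let $H$ be a network (2), and suppose that $P,Q_H\in\mathcal R(S,r,\varepsilon)$ with $\varepsilon>0$. There is a network $F$ of the form (2), whose restriction to $[0,\infty)^2$ is compactly supported and bounded by $4r+8\varepsilon$, such that $D(P,Q_{H+F})\le40\varepsilon$.*

**Proof** Put $R=4r$ and $\delta=8\varepsilon$. Realize the coupling of Lemma 9 as $(Y,H(\xi))$. Let $\Delta$ be $Y-H(\xi)$ with each coordinate clipped to $[-R,R]$. Then $|Y-H(\xi)-\Delta|\le V$, so the law $P'$ of $H(\xi)+\Delta$ satisfies $D(P,P')\le\delta$.

Partition the quadrant into squares on which $H$ varies by at most $\delta$. Partition $[-R,R]^d$ into finitely many cells $B_i$ of diameter at most $\delta$, and pick $c_i\in B_i$. Since $\xi$ has no atoms, each square $A$ splits into Borel sets $A_i$ with

$$\mathbb P(\xi\in A_i)=\mathbb P(\xi\in A,\ \Delta\in B_i).$$

Set $F_1=c_i$ on $A_i$. Coupling within each pair $(A,i)$ gives $D(P',Q_{H+F_1})\le2\delta$.

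By Lusin's theorem, there is a continuous compactly supported $F_2$ on the closed quadrant with $|F_2|\le R$ and $\mathbb P(F_1(\xi)\ne F_2(\xi))\le\mathrm e^{-2R/\delta}$. By (12), replacing $F_1$ by $F_2$ costs at most $\delta$.

The functions $\mathrm e^{-\langle w,u\rangle}$, $w\in(0,\infty)^2$, span a dense subalgebra of $C_0([0,\infty)^2)$ by the Stone–Weierstrass theorem. On $[0,\infty)$, the function $\mathrm e^{-s}$ is a uniform limit of compactly supported piecewise linear functions. Composed with $\langle w,u\rangle$, these are one hidden layer networks with compact support in the quadrant. Hence some compactly supported network $F$ satisfies $|F-F_2|\le\delta$ there. The total error is at most $5\delta$. ■

**Lemma 14** *For $n\ge n_0(d)$, $D_{p_n}(P_n,P)\le11K/\log n$ with probability at least $1-2n^{-2}$.*

**Proof** We may assume $K>0$. Put $L=\log n$ and $R=3\mathrm eKL$. Markov's inequality of order $3L$ gives $\mathbb P(|Y|>R)\le n^{-3}$. Thus the sample lies in $[-R,R]^d$ with probability at least $1-n^{-2}$.

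Split this cube into $\lceil6\mathrm eL^2\rceil^d$ cells of side at most $K/L$, and add its complement as one more cell. For large $n$, there are at most $\sqrt n$ cells. Let $v$ be the total variation distance between the true and empirical cell probabilities. Then $\mathbb Ev\le n^{-1/4}/2$, and the bounded differences inequality gives $\mathbb P(v>n^{-1/4})\le\mathrm e^{-\sqrt n/2}\le n^{-2}$.

Outside these two exceptional events, couple $P$ and $P_n$ in the same cell with probability $1-v$. For $q\le p_n=L/(16\log L)$, the Cauchy–Schwarz inequality gives

$$W_q(P_n,P)\le\frac KL+n^{-1/(8q)}(2Kq+R)\le\frac KL+\frac{2Kq+R}{L^2}\le\frac{11K}{L}.\qquad■$$

## Appendix C. Proof of main results

**Proof of Proposition 1.** Put $\Delta_J=|\log\tilde X_J-Y|$. Property (ii) is equivalent to $\mathbb E\,\mathrm e^{s\Delta_J}\to1$ for every $s>0$. Under (i), this expectation is at most $2^{s\varepsilon}/(1-s\varepsilon)$ once $s\varepsilon<1$, which proves (ii).

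Under (ii), choose $s_J\to\infty$ with $\mathbb E\,\mathrm e^{s_J\Delta_J}\le2$ for large $J$. The $u$-quantile of $\Delta_J$ is then at most $s_J^{-1}\log(2/(1-u))$. Representing $\Delta_J$ through its quantile function proves (i). Also $\|\Delta_J\|_q\le q/s_J$, because $x^q\le(q/(\mathrm es))^q\mathrm e^{sx}$. This proves (iii).

It remains to deduce (ii) from (iii), which requires one coupling for all orders. Let $\delta=\mathrm eD(P,Q)\in(0,1)$, $s=\delta^{-1/4}$, $t_0=\delta^{-1/2}$ and $w(y)=\mathrm e^{2s|y|}$. Consider the lower semicontinuous cost

$$c(y,y')=\big(w(y)+w(y')\big)\,\mathbb 1\big\{|y-y'|>\delta\big(t_0+4s\max(|y|,|y'|)\big)\big\}.$$

Let $(\varphi,\psi)$ be feasible for the dual problem. Then $\sup(\varphi-w)\le\inf(\psi+w)$. After subtracting a common constant, we may assume $\varphi\le w$ and $\psi\ge-w$. Put $t(a)=t_0+2\log\max(|a|,1)$.

If $\varphi(y)>a\ge0$, then $w(y)>a$. So every $y'$ within $\delta t(a)$ of $y$ has $c(y,y')=0$, and hence $\psi(y')>a$. If $\psi(y')\le a<0$, then $w(y')\ge|a|$, and likewise every $y$ within $\delta t(a)$ of $y'$ has $\varphi(y)\le a$. In both cases, (4) or its symmetric version gives

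$$P(\varphi>a)-Q(\psi>a)\le\mathrm e^{-t(a)}.$$

Integration over $a\in\mathbb R$ bounds the dual value by $4\mathrm e^{-t_0}$. Since $\mathrm e^{s|y-y'|}\le w(y)+w(y')$, an optimal coupling satisfies

$$\mathbb E\,\mathrm e^{s|Y-Y'|}\le4\mathrm e^{-t_0}+\mathbb E\exp\big(\delta^{1/4}+4\delta^{1/2}(|Y|+|Y'|)\big).$$

We have $\|Y\|_q\le Kq$ and $\|Y'\|_q\le(K+1)q$. Expanding the exponential shows that the right-hand side tends to $1$ as $\delta\to0$. Since $s\to\infty$, (ii) follows. ■

**Proof of Theorem 2.** Clearly (ii) implies (i).

Assume (i). Given two laws, draw $n$ independent pairs from an optimal coupling for $W_{2\log n}$. By Markov's inequality, with probability at least $1-1/n$, the two scaled clouds are within Hausdorff distance $2\mathrm eD$. Now let $D(P,Q_{G_J})\to0$. By Lemma 11 and this observation, the sets $S_{G_J}$ form a Cauchy sequence, so they converge to a compact set $S$. With probability tending to one, the scaled cloud of $P$ is within $2\mathrm eD(P,Q_{G_J})+o(1)$ of $S_{G_J}$. Letting $J\to\infty$ proves (iii).

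Assume (iii) and fix $\varepsilon>0$. Lemma 12 gives $H$ with $S_H$ within $\varepsilon$ of $S$. By Lemmas 8 and 11 and by (13), both $P$ and $Q_H$ belong to $\mathcal R(S,r,2\varepsilon)$ for some $r$. Lemma 13 gives a network (2) at distance at most $80\varepsilon$ from $P$. Proposition 1 yields (ii). ■

**Proof of Proposition 3.** We use the spectral representation $\ell(a)=\mathbb E\max_m(a_mV_m)$, where $V\ge0$ is bounded and $\mathbb EV_m=1$ (de Haan and Ferreira, 2006, Section 6.1). Replace $V$ by its conditional expectation on a fine finite partition, on each cell of which $\{m:V_m>0\}$ is constant. This gives

$$\ell'(a)=\sum_j\max_m(c_{jm}a_m),\qquad\sum_jc_{jm}=1,\qquad|\ell'(a)-\ell(a)|\le\varepsilon|a|.$$

Discard the zero terms. Each set $I_j=\{m:c_{jm}>0\}$ then satisfies $\mathbb E\min_{m\in I_j}V_m>0$.

By inclusion–exclusion, the event $\{X^{(m)}>q_m(1-\mathrm e^{-t})\text{ for all }m\in I_j\}$ has probability at least $c\,\mathrm e^{-t}$ for large $t$, with $c>0$. Also $\log q_m(1-\mathrm e^{-t})\sim\gamma_mt$. Hence Lemma 8 and (6) yield a point $z_j\in S$ with $z_{jm}\ge\gamma_m$ for $m\in I_j$. Similarly, (7) yields $x_m\le\gamma_m$ for all $x\in S$ and all $m$. Let $z_j'$ be $z_j$ with the coordinates in $I_j$ raised to $\gamma'_m=\gamma_m+\varepsilon$.

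Build $h$ and $H$ as in Lemma 12, with $h$ visiting an $\varepsilon$-net of $S$ and the points $z_j'$, and returning to zero between visits. Let $h$ stay at $z_j'$ on an interval $[\theta_j^-,\theta_j^+]$, whose length $\beta>0$ does not depend on $j$. Then $S_H$ is within $\varepsilon$ of $S$. With $\kappa(x)=\sigma(x)-\sigma(x-1)$, define

$$H'(u)=H(u)+\sum_jo_j\big\{\kappa(u_1-\theta_j^-|u|_1)-\kappa(u_1-\theta_j^+|u|_1)\big\},$$

where $o_{jm}=\gamma_m'\log c_{jm}$ for $m\in I_j$, and $o_{jm}=0$ otherwise. On the quadrant, $H'$ is a network (2) and $H'-H$ is bounded.

The radius $|\xi|_1$ has survival function $(1+t)\mathrm e^{-t}$. It is independent of the uniform angle $\theta=\xi^{(1)}/|\xi|_1$. Consider the event

$$A_t=\big\{H'^{(m)}(\xi)>\gamma_m'(t-\log a_m)\text{ for some }m\big\}.$$

For large $t$, the ratio $\mathbb P(A_t\mid\theta)/(t\mathrm e^{-t})$ is bounded uniformly in $\theta$. It tends to $\max_m(c_{jm}a_m)$ inside the $j$th interval. It tends to zero outside these closed intervals, where $h^{(m)}<\gamma_m'$ for all $m$. Dominated convergence gives $\mathbb P(A_t)\sim\beta t\mathrm e^{-t}\ell'(a)$ for $a\ne0$.

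Thus $\exp(H'(\xi))$ has regularly varying margins and stable tail dependence function $\ell'$. Apply Lemma 13 to $H'$ as in the preceding proof. The correction has compact support, so it leaves these properties unchanged. ■

**Proof of Theorem 4.** *Upper bound.* Constants depend only on $(d,M,\lambda)$. For $p\ge3$, put $\varepsilon=p^{\lambda-1}$, so that $\varepsilon p\ge1$ and $t^\lambda\le\varepsilon p+\varepsilon t$. Take $H$ from Lemma 12 with $\delta=M\varepsilon$. By $(\mathbf H_2)$, Lemma 11 and (13),

$$\operatorname{pen}_p(H)\le C\varepsilon,\qquad P,Q_H\in\mathcal R(S,C\varepsilon p,C\varepsilon).\tag{14}$$

Also $\mathbb P(|Y|>2Mt)\le\mathrm e^{-t}$ for $t\ge1$, so $K\le4M$.

Take $p$ large enough that $\varepsilon\le1/2$, and set $T=2p\log(1/\varepsilon)$ and $R=2MT/\varepsilon$. When $2^j\le1+|y|<2^{j+1}$, let $\pi(y)$ be the rounding of $y$ toward zero on the lattice $\varepsilon2^j\mathbb Z^d$. Thus $|\pi(y)-y|\le\varepsilon(1+|y|)$. The law $P^R$ of $\pi(Y)\mathbb 1\{|Y|\le R\}$ has $O(\varepsilon^{-d}\log(1/\varepsilon))$ atoms. We claim that

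$$Q^*=(1-\mathrm e^{-T})P^R+\mathrm e^{-T}Q_H$$

satisfies $D(P,Q^*)\le C\varepsilon$.

For $q\le p$, couple $Y^*\sim Q^*$ with $Y$ so that $Y^*=\pi(Y)$ outside an event of probability at most $2\mathrm e^{-T}$. Both variables have $L^{2q}$ norm at most $Cq$. Hence

$$W_q(P,Q^*)\le\varepsilon(1+Kq)+Cq\,(2\mathrm e^{-T})^{1/(2q)}\le C'\varepsilon q.$$

For $q\ge p$, by Lemma 9, it suffices to show that $Q^*\in\mathcal R(S,C'\varepsilon p,C'\varepsilon)$. If $\operatorname{dist}(Y,tS)\le Mt^\lambda$, then rounding moves $Y$ by at most $C\varepsilon t$, and truncation can only replace it by $0\in tS$. So both components of $Q^*$ satisfy (6). For (7), there are three cases.

- If $t\ge T/\varepsilon$, apply (7) to $Q_H$ at level $t-T$. The center moves by at most $MT\le M\varepsilon t$.
- If $2\le t<T/\varepsilon$, apply $(\mathbf H_2)$ at level $t-1$. The ball concerned lies in $[-R,R]^d$, rounding costs at most $C\varepsilon t$, and $(1-\mathrm e^{-T})\mathrm e^{-(t-1)}\ge\mathrm e^{-t}$.
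- If $1\le t<2$, use (6) at level $1$, together with $1-\mathrm e^{-1}\ge\mathrm e^{-t}$.

This proves the claim.

Let $c$ be a step function, with one step per atom and vanishing on $[T,\infty)$, such that $c(\xi^{(1)})$ has law $P^R$ given $\xi^{(1)}<T$. By lack of memory and the last assertion of Lemma 12,

$$c(\xi^{(1)})+H(\xi^{(1)}-T,\xi^{(2)})$$

has law $Q^*$. As in Yang et al. (2022), replace each jump of $c$ by a steep ramp, which takes two neurons. By (12), this changes the law by at most $\varepsilon$ in the distance $D$. The resulting network has $O(\varepsilon^{-d}\log(1/\varepsilon))$ neurons, which proves the bound for large $J$. For bounded $J$, take $G=0$.

*Lower bound.* Constants now depend only on $(d,k)$. Let $s$ be large and even. Pair up the $\nu=s^d$ points of the grid $\{1/s,\dots,1\}^d$, and consider the uniform laws on sets containing one point of each pair. They satisfy $(\mathbf H_2)$ with $S=\{0\}$. By the Varshamov–Gilbert bound, at least $2^{\nu/16}$ of them are at mutual total variation distance at least $1/8$.

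Suppose that each of these laws is within $1/(100s)$ of a generator for the distance $D$. After rounding its output to the grid, this generator is within $1/50$ of its target in total variation, by Markov's inequality.

Draw $N=2500\nu$ latent vectors. For each generator, the empirical law of the rounded outputs is within a further $1/50$ with probability at least $1/2$. So one fixed latent sample works for half of the targets. Since $2/25<1/8$, these targets give distinct arrays of rounded outputs.

We now count the possible arrays. The network has $W=J(k+d+1)$ parameters. Its activation pattern is determined by the signs of $NJ$ linear functions of the parameters. Given this pattern, the array is determined by the signs of at most $Nds$ quadratic polynomials. By Warren's (1968) bound, $l$ polynomials of degree at most two in $W$ variables have at most $(Cl)^W$ sign vectors. Hence $\nu\le CJ\log(J\nu)$. This fails when $s$ is a large enough multiple of $(J\log J)^{1/d}$. ■

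**Proof of Proposition 5.** Write $\tilde Y=\log\tilde X$, $D=D(P,Q)$ and $\gamma_*=\min(\gamma_1,\gamma_2)$. The logarithm in (8) lies between $\xi^{(m)}$ and $\xi^{(m)}+\log2$.

Let $g_m$ be the maximum of $\sigma(F_m)$ on the face $\{z_m=1\}$. Restricting $Z$ to small product neighborhoods of a maximizer shows that $\gamma(\tilde Y^{(m)})\ge g_m$. By (5), $g_m\le\gamma_m+\mathrm eD$.

By uniform continuity, $\tilde Y^{(m)}\le(g_m+\delta)\xi^{(m)}+C_\delta$ for every $\delta>0$. The variable $\min(\xi^{(1)},\xi^{(2)})$ is exponential with mean $1/2$. Therefore

$$\gamma\big(\min(\tilde Y^{(1)}/\gamma_1,\tilde Y^{(2)}/\gamma_2)\big)\le\frac12\left(1+\frac{\mathrm eD}{\gamma_*}\right).$$

By (5), the left-hand side is at least $\eta-\mathrm eD/\gamma_*$. Rearranging gives the result. ■

**Proof of Theorem 6.** Write $p=p_n$ and $\hat G=\hat G_n$, and let $G\in\mathcal G$. Lemmas 10 and 11 give

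$$D(Q_G,Q_{\hat G})\le320\big\{D_p(Q_G,Q_{\hat G})+\operatorname{pen}_p(G)+\operatorname{pen}_p(\hat G)\big\}.$$

By the triangle inequality through $P_n$, the expression in braces is at most

$$\mathcal L_n(G)+\mathcal L_n(\hat G)\le2\mathcal L_n(G)+1/\log n.$$

Moreover, $\mathcal L_n(G)\le D(P,Q_G)+\operatorname{pen}_p(G)+D_p(P_n,P)$. Combine these bounds with $D(P,Q_{\hat G})\le D(P,Q_G)+D(Q_G,Q_{\hat G})$, and apply Lemma 14. The event in that lemma does not depend on $G$, so we may take the infimum. ■

**Proof of Corollary 7.** *(i)* For a fixed network, $\operatorname{pen}_{p_n}(G)\to0$. By Theorem 6 and the Borel–Cantelli lemma, almost surely,

$$\limsup_nD(P,Q_{\hat G_n})\le C\inf_{G\in\mathcal G}D(P,Q_G).$$

Under $(\mathbf H_1)$, the right-hand side is zero by Theorem 2. The converse also follows from Theorem 2.

*(ii)* Use (14) with $p=p_n$ and $\varepsilon=p_n^{\lambda-1}$. Lemma 13 gives $G=H+F$ with $D(P,Q_G)\le C\varepsilon$. Since $G_0(u)=\lim_{t\to\infty}G(tu)/t$ and $F$ is bounded on the quadrant, $G_0=H$ there and $b(G)\le C\varepsilon p_n$. Hence $\operatorname{pen}_{p_n}(G)\le C'\varepsilon$. Theorem 6 concludes.

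*(iii)* Let $L=\log 2n$, let $V$ be standard exponential, and put $\phi(v)=v+\min(\sigma(v-L),L^\lambda)$. With $\mathbf 1=(1,\dots,1)$, let $P^0$ and $P^1$ be the laws of $V\mathbf 1$ and $\phi(V)\mathbf 1$.

Both satisfy $(\mathbf H_2)$ with $M=2$, where $S$ is the segment from $0$ to $\mathbf 1$. Indeed, $|\phi(v)-v|\le v^\lambda$, which gives (6). For (7) at $x=a\mathbf 1$, use the event $\{0\le V-\sigma(at-1)\le1\}$, whose probability is at least $\mathrm e^{-t}$.

The monotone coupling is optimal on a line, so

$$D(P^0,P^1)\ge\frac{W_L(P^0,P^1)}{L}\ge L^{\lambda-1}\,\mathbb P(V>2L)^{1/L}=\mathrm e^{-2}L^{\lambda-1}.$$

Under this coupling, the two samples coincide with probability at least $1-n\mathrm e^{-L}=1/2$. On that event, the estimator is at distance at least $\mathrm e^{-2}L^{\lambda-1}/2\ge L^{\lambda-1}/15$ from one of the two laws. For one of them, this error therefore has probability at least $1/4$. ■
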